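# Query lower bounds for block-encoding kernel matrices: the Helmholtz kernel on a vibrating lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical splitting block-encodes a positive power-law kernel matrix at its operator norm with a constant number of queries, even when the particles are displaced from a lattice. We study how far this extends when the particles are accessed through a position oracle, without preprocessing.

We first prove a normal form for arbitrary two-body kernels whose $N$ particles range independently over finite sets. A $T$-query block-encoding with normalization $\alpha$ and error at most $\alpha/N$ on all configurations can be replaced by a constant-query one with normalization $O((T+1)^2\alpha)$.

We then consider the kernel $e^{\mathrm i\omega r}/r$, $\omega\ge1$, on a three-dimensional lattice with independent uniform displacements of small fixed amplitude. With a constant number of queries, the best normalization is $\Theta(\min\{\omega N^{1/3},N^{2/3}\})$. Reaching the operator norm up to logarithms, on typical configurations, takes $\widetilde\Theta(\min\{\omega,N^{1/2}\})$ queries. Preparing the potential of unit sources with norm-weighted average fidelity $1/2$ takes $\widetilde\Theta(\min\{\omega+N^{1/6},N^{1/2}\})$ queries, for $\omega=1$ and for all $\omega$ outside a set of bounded measure. All bounds count queries rather than gates.

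## 1 Introduction

Quantum linear algebra algorithms receive their matrix as a block of a unitary operator [2, 3]. Their cost is governed by the price of that unitary and by the ratio between its normalization factor $\alpha$ and the operator norm. For dense matrices with arbitrary signs, the two cannot both be small [4]. It therefore matters which physically structured dense matrices avoid this obstruction.

Nguyen, Kiani and Lloyd [1] showed that positive power-law kernels do. Their hierarchical block-encoding uses two entry queries and attains $\alpha=\Theta(\|\mathbf K\|)$. It yields a quantum fast multipole method, which prepares the Coulomb potential of $N$ particles on a line with $O(1)$ queries. Unlike Fourier methods, it needs no exact grid, and a vibrating lattice is their motivating example. They also state optimality for kernels $\|x-x'\|^{-p}G(x,x')$ with bounded $G$, naming $G=e^{-\mathrm i|x-x'|}$ and Green's functions [1, Remark 4.2, Lemma 4.3]. However, their optimality argument uses positivity, and their normalization ignores cancellation. This leaves open whether some other circuit handles oscillatory kernels equally well.

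We answer this for the Helmholtz Green's function on a vibrating lattice, whose kernel matrix describes multiple scattering by point particles [5]. Table 1 lists the results. At low frequency, the normalization of [1] can be improved by a factor of order $N^{1/3}$. For $\omega\ge N^{1/3}$, no constant-query circuit improves it by more than a constant. Polylogarithmically many queries come within a polylogarithmic factor of the operator norm if and only if $\omega$ is polylogarithmic. Even at $\omega=1$, preparing the potential takes $\Omega(N^{1/6})$ queries. These bounds hold for one explicit kernel under random displacements, with no freedom to choose entries adversarially.

Section 2 sets up the model. Section 3 proves a normal form for block-encodings of general kernels, and Section 4 applies it to the Helmholtz kernel. Section 5 treats potentials and linear systems. Earlier work is compared in Appendix A.

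| Quantity | Construction of [1], with amplification where needed | This paper |
|---|---|---|
| Normalization with $O(1)$ queries | $\Theta(N^{2/3})$ | $\Theta(\min\{\omega N^{1/3},N^{2/3}\})$ |
| Queries for $\alpha=\widetilde O(\Vert\mathbf K\Vert)$ | $\widetilde O(\min\{\omega N^{1/3},N^{1/2}\})$ | $\widetilde\Theta(\min\{\omega,N^{1/2}\})$ |
| Queries for the potential, non-resonant $\omega$ | $O(N^{1/2})$ | $\widetilde\Theta(\min\{\omega+N^{1/6},N^{1/2}\})$ |
| Queries for the linear system of Proposition 5.4, $\omega\ge CN^{1/6}$ | $\widetilde O(N^{1/2})$ | $\widetilde\Theta(\min\{\omega,N^{1/2}\})$ |

**Table 1.** Bounds for $e^{\mathrm i\omega r}/r$ on the lattice of Section 2.2. Block-encodings must have small relative error on typical configurations. The lower bounds also hold for the entry oracle of [1]. Our upper bounds use the position oracle.

## 2 Background on the query model and the vibrating lattice

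### 2.1 Queries and block-encodings

Particle $i$ has an unknown position $x_i$ in a known set $X_i$, and these $N$ sets are disjoint. A kernel $k$ defines the matrix $\mathbf K(x)$ with entries $k(x_i,x_j)$ for $i\ne j$ and zero diagonal. The position oracle maps $|i\rangle|y\rangle$ to $|i\rangle|y\oplus\tilde x_i\rangle$, where $\tilde x_i$ is a binary description of $x_i$. The entry oracle of [1], evaluated from the stored coordinates, costs four position queries.

Our lower bounds allow more general queries. A $T$-query circuit $U(x)$ is a product of fixed unitaries and $T$ operators

$$O_t(x)=I-\sum_iP_i+\sum_iO_{t,i}(x_i).\tag{1}$$

Here the $P_i$ are mutually orthogonal projections, and $O_{t,i}(a)$ is a unitary on the range of $P_i$ that depends measurably on $a$. This covers controlled queries, inverse queries and any precision.

The block of the circuit is $B(x)_{ij}=\langle0,i|U(x)|0,j\rangle$. The circuit is an *$(\alpha,\varepsilon)$-block-encoding* on a set of configurations if $\|\alpha B(x)-\mathbf K(x)\|\le\varepsilon$ throughout that set.

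We use the standard rules for products and linear combinations of blocks [2]. A known contraction is a block that costs no queries. We also need two forms of amplification.

- *Uniform amplification* ([7], [2, Theorem 30]). If a block $A$ satisfies $\gamma\|A\|\le1/2$ with $\gamma>1$, then $O(\gamma\log(\gamma/\varepsilon))$ uses of its circuit and the inverse give a block within $\varepsilon$ of $\gamma A$.
- *Fixed-point amplification* [8]. If a circuit prepares a flagged component of norm at least $a$, then $O(a^{-1}\log(1/\varepsilon))$ uses prepare the normalized component to error $\varepsilon$.

### 2.2 Hierarchical splitting of the Helmholtz kernel

Let $n=2^L$ and $N=n^3$, and label the particles by $i\in\{0,\dots,n-1\}^3$. Fix $0<\delta\le1/32$. The positions $x_i$ are independent, with uniform law $\mu_i$ on the cell $X_i=i+[-\delta,\delta]^3$. The measure $\mu=\sum_i\mu_i$ has bounded density. For $\omega\ge1$, the kernel is $k(a,b)=k(a-b)$ with

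$$k(y)=e^{\mathrm i\omega|y|}/|y|.$$

Constants in $\lesssim$, $O$ and $\Theta$ depend only on $\delta$, and $n$ is assumed sufficiently large in terms of $\delta$. Tildes hide powers of $\log(N/\varepsilon)$. We write $\hat f(\xi)=\int f(y)e^{-\mathrm i\xi\cdot y}dy$.

We use a smooth version of the splitting in [1]. Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $[1/2,2]$, with $\sum_{\ell\in\mathbb Z}\chi(r/2^\ell)=1$ for $r>0$. For levels $R\in\{1/4,1/2,1,\dots,2n\}$ and a dyadic constant $\eta\le1$, put

$$k_R(y)=\chi(|y|/R)k(y),\qquad g=\sum_Rk_R,\qquad g_\eta=\sum_{R\ge\eta n}k_R.$$

Then $g=k$ for $1/4\le|y|\le2n$. Also $g=0$ for $|y|\le1/8$, which includes all differences within one cell. Hence $\mathbf K(x)_{ij}=g(x_i-x_j)$ for all $i,j$.

The next two lemmas are proved in Appendix B. Part (b) of the first is the classical trace inequality of scattering theory [9].

**Lemma 2.1 (Fourier estimates).**

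(a) $|\hat k_R(\xi)|\lesssim\frac R\omega\big(1+R\big||\xi|-\omega\big|\big)^{-5}$.

(b) If a Hilbert-space-valued $f\in L^2(\mathbb R^3)$ is supported in an axis-parallel unit cube and $q\ge0$, then
$$\int q(|\xi|)\|\hat f(\xi)\|^2d\xi\lesssim\|f\|_2^2\int_0^\infty q(\rho)\,d\rho.$$

Let $m(|\xi|)$ be the sum of the bounds in (a) over all levels, and let $m_\eta$ be the sum over $R\ge\eta n$. Thus $|\hat g|,|\hat g-\hat g_\eta|\lesssim m$ and $|\hat g_\eta|\lesssim m_\eta\le m$. Summing and integrating gives

$$m(\rho)\lesssim\frac1\omega\min\Big\{n,\frac1{|\rho-\omega|}\Big\},\qquad\int_0^\infty m^2d\rho\lesssim\frac n{\omega^2},\qquad\int_{\mathbb R^3}m\,d\xi\lesssim\omega L,\tag{2}$$

$$\int_0^\infty m_\eta\,d\rho\lesssim_\eta\frac1\omega,\qquad\int_{\mathbb R^3}m_\eta\,d\xi\lesssim_\eta\omega.\tag{3}$$

Finally, set $w=g_{1/4}$ and

$$\Lambda=\frac n\omega+\sqrt n,\qquad\mathbf W_{ij}=w(x_i-x_j),\qquad\mathbf H_{ij}=\int m(|\xi|)e^{\mathrm i\xi\cdot(x_i-x_j)}d\xi.$$

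**Lemma 2.2 (Operator norm).** For every configuration, $\operatorname{tr}(\mathbf W^*\mathbf K)\gtrsim Nn$, and the trace norm satisfies $\|\mathbf W\|_1\lesssim Nn/\Lambda$. In particular, $\|\mathbf K\|\gtrsim\Lambda$. There is a constant $C_0$ such that, with probability at least $1-N^{-9}$,

$$\|\mathbf K\|\le C_0L^{3/2}\Lambda,\qquad\|\mathbf H\|\le C_0(n/\omega+\omega L^2).\tag{4}$$

We call a configuration *typical* if it satisfies (4).

## 3 A normal form for block-encodings

In this section the kernel is arbitrary. Throughout, $a\in X_i$ and $b\in X_j$ with $i\ne j$.

**Definition 3.1 (Factored and sampled kernels).** A kernel $h$ is *factored with weight $\beta$* if

$$h(a,b)=\langle u(a),Mv(b)\rangle,\qquad\|u(a)\|,\|v(b)\|\le1,\qquad\|M\|\le\beta,$$

where the vectors $u$ belonging to different particles are orthogonal, and likewise the vectors $v$. It is *sampled with weight $\beta$* if

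$$|h(a,b)|\le\beta\sqrt{p_a(j)\,q_b(i)}$$

for subprobability distributions $p_a,q_b$ on the labels. Let $\nu(h)$ be the infimum of $\beta_1+\beta_2$ over decompositions of $h$ into a factored kernel of weight $\beta_1$ and a sampled kernel of weight $\beta_2$.

The first type resembles a multipole expansion, and the second resembles direct summation. The power-law construction of [1] is of the second type, with distributions that do not depend on the displacements.

Each type is closed under sums, and the weights add. For factored kernels of total weight $\beta=\sum_r\beta_r$, take $u=\bigoplus_r\sqrt{\beta_r/\beta}\,u_r$, the analogous $v$, and $M=\bigoplus_r(\beta/\beta_r)M_r$. For sampled kernels, mix the distributions in proportions $\beta_r/\beta$ and use Cauchy–Schwarz.

Every circuit decomposes into these two types. The proof runs the hybrid argument of [6] on two particles, in opposite time directions.

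**Lemma 3.2 (Two-particle hybrid).** Let $B$ be the block of a $T$-query circuit. Fix a configuration $z$, and let $z^{a,b}$ be $z$ with particles $i,j$ moved to $a,b$. Then $h_z(a,b)=B(z^{a,b})_{ij}$ is a sum of factored and sampled kernels, with measurable data, of total weight at most $(2T+1)^2$.

*Proof.* By (1), query $t$ on $z^{a,b}$ equals $O_t(z)+\Delta_t^a+\Delta_t^b$. The operators $\Delta_t^a=P_i\Delta_t^aP_i$ and $\Delta_t^b=P_j\Delta_t^bP_j$ have norm at most 2.

For $1\le s\le T+1$ and $0\le t\le T$, define a hybrid circuit $U_{s,t}$. Particle $i$ is at $a$ during the queries numbered at least $s$. Particle $j$ is at $b$ during the queries numbered at most $t$. All other positions are those of $z$. Put $U_{s,t}=0$ if $s=T+2$ or $t=-1$. Telescoping in both indices gives

$$U(z^{a,b})=U_{1,T}=\sum_{s=1}^{T+1}\sum_{t=0}^T\nabla_{s,t},\qquad\nabla_{s,t}=U_{s,t}-U_{s+1,t}-U_{s,t-1}+U_{s+1,t-1}.$$

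Let $A_s^a$ be the part of the circuit after query $s$, with only particle $i$ moved. Let $C_t^b$ be the part before query $t$, with only particle $j$ moved. There are three cases.

*Case $t<s$.* If $1\le t<s\le T$, then

$$\nabla_{s,t}=A_s^a\Delta_s^a\,R_{s,t}\,\Delta_t^bC_t^b,$$

where $R_{s,t}$ is the part between the two queries, run on $z$. It does not depend on $i,j,a,b$. The vector $\frac12(A_s^a\Delta_s^a)^*|0,i\rangle$ depends only on $a$ and lies in the range of $P_i$. The vector $\frac12\Delta_t^bC_t^b|0,j\rangle$ depends only on $b$ and lies in the range of $P_j$. So $\langle0,i|\nabla_{s,t}|0,j\rangle$ is factored with weight 4.

If $s=T+1$, the first vector is replaced by $|0,i\rangle$. If $t=0$, the second is replaced by $|0,j\rangle$. Each replacement halves the weight.

*Case $t=s$.* The two perturbations enter the query additively, so $\nabla_{s,s}=0$.

*Case $t>s$.* Now $\nabla_{s,t}=A_t^a\Delta_t^b\,R\,\Delta_s^aC_s^b$ for a unitary $R$ that may depend on both positions. Therefore

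$$|\langle0,i|\nabla_{s,t}|0,j\rangle|\le4\,\|P_j(A_t^a)^*|0,i\rangle\|\;\|P_iC_s^b|0,j\rangle\|.$$

The squares of these two norms are subprobability distributions $p_a(j)$ and $q_b(i)$. So this term is sampled with weight 4.

The weights sum to at most $4T^2+4T+1$. ∎

**Theorem 3.3 (Normal form).** Let the sets $X_i$ be finite, and consider block-encodings on all of $\prod_iX_i$.

(a) Every $T$-query $(\alpha,\varepsilon)$-block-encoding satisfies $\nu(k)\le(2T+1)^2\alpha+N\varepsilon$.

(b) For every $\alpha>2\nu(k)$, there is an $(\alpha,0)$-block-encoding with 14 position queries.

*Proof.* (a) The kernel $k-\alpha h_z$ is bounded by $\varepsilon$. It is therefore sampled with weight $N\varepsilon$, using uniform distributions. Apply Lemma 3.2.

(b) For the factored part, orthogonality lets us write $v(b)=|j\rangle|v'(b)\rangle$. The contraction $|j\rangle\mapsto v(x_j)$ costs two queries: read $x_j$, prepare $v'(x_j)$, and erase $x_j$. The same holds for $u$. Multiplying by $M$ gives the required off-diagonal entries with four queries and normalization $\beta_1$. The unwanted $i$-th diagonal entry depends only on $x_i$ and is bounded by $\beta_1$. This diagonal can be encoded with two queries and subtracted.

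For the sampled part $h$, prepare $|j\rangle\mapsto\sum_i\sqrt{q_{x_j}(i)}|i,j\rangle$ with two queries. With four more, rotate a flag to amplitude $h(x_i,x_j)/\big(\beta_2\sqrt{p_{x_i}(j)q_{x_j}(i)}\big)$, taken to be zero if $i=j$ or the denominator vanishes. Then apply the adjoint of $|i\rangle\mapsto\sum_j\sqrt{p_{x_i}(j)}|i,j\rangle$ with two queries.

A linear combination of the three blocks has normalization $2\beta_1+\beta_2$. ∎

Thus, at error at most $\alpha/N$, the single quantity $\nu(k)$ determines the best normalization available with polylogarithmically many queries, up to a polylogarithmic factor.

## 4 Block-encoding of the Helmholtz kernel

We return to the lattice of Section 2.2. We first construct block-encodings, then bound all possible ones, and collect the results in Theorem 4.1.

### 4.1 Construction by equivalent sources

We have $|k(a-b)|\lesssim1/|i-j|$ and $\sum_{j\ne i}1/|i-j|\lesssim n^2$. So the kernel is sampled with weight $O(n^2)$, as in [1]. The distributions do not depend on the displacements, so four position queries suffice.

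For a factored form, we replace each point source by an extended source with the same exterior field. Let

$$\phi(y)=\frac{\sin(\omega|y|)}{Z|y|}\,\mathbf 1_{|y|\le1/16},\qquad Z^2=4\pi\int_0^{1/16}\sin^2(\omega r)\,dr=\Theta(1).$$

Then $\|\phi\|_2=1$. The map $V|j\rangle=\phi(\cdot-x_j)$ is an isometry into $L^2(\mathbb R^3)$, since sources of different particles have disjoint supports. As in Theorem 3.3, it costs two queries.

A solution of $(\Delta+\omega^2)f=0$ in a ball about $a$ has spherical means $f(a)\sin(\omega r)/(\omega r)$. Hence $\int\phi(y-a)f(y)\,dy=(Z/\omega)f(a)$. Let $\mathcal G$ be convolution with $g$. Applying this identity in both variables gives

$$\mathbf K=(\omega/Z)^2\,V^*\mathcal GV.\tag{5}$$

Indeed, $g=k$ between the supports of different sources, and $g=0$ within one support. By (2), $\|\mathcal G\|\le\beta$ for some $\beta=\Theta(n/\omega)$. So (5) is a four-query block-encoding with normalization $\alpha_0=(\omega/Z)^2\beta=\Theta(\omega n)$.

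Next we amplify the two sides separately. Write $\mathbf K=\alpha_0E^*JE$, where $E=\beta^{-1/2}|\mathcal G|^{1/2}V$ and $J$ is the Fourier multiplier given by the phase of $\hat g$. One integration by parts in

$$\hat\phi(\xi)=\frac{4\pi}Z\int_0^{1/16}\sin(\omega r)\frac{\sin(|\xi|r)}{|\xi|}\,dr$$

shows that $|\hat\phi|\lesssim1/\omega$. Thus $V^*|\mathcal G|V\preceq C\omega^{-2}\mathbf H$. On typical configurations, this gives

$$\|E\|^2\lesssim\omega^{-2}+L^2/n.$$

Each copy of $E$ can therefore be amplified by any factor $\gamma$ up to $\gamma_0=\max\{1,c\min(\omega,\sqrt n/L)\}$, for a small constant $c$. This costs $\widetilde O(\gamma)$ queries and divides the normalization by $\gamma^2$.

Let the target be $\alpha\ge L^2\Lambda$. If $\alpha\ge\alpha_0/\gamma_0^2$, we reach it with $\widetilde O(1+\sqrt{\omega n/\alpha})$ queries. Otherwise, take $\gamma=\gamma_0$ and amplify the whole product by $\alpha_0/(\gamma_0^2\alpha)$, which (4) permits. The cost is

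$$\widetilde O\Big(\frac{\alpha_0}{\gamma_0\alpha}\Big)=\widetilde O\Big(\frac{n+\omega\sqrt n}\alpha\Big).$$

Here $n/\alpha\le\sqrt{\omega n/\alpha}$, because $\alpha\ge n/\omega$. Alternatively, amplifying the sampled encoding costs $\widetilde O(1+n^2/\alpha)$. We use this alternative whenever $\omega\ge\sqrt N$, so internal errors of $\varepsilon/\operatorname{poly}(N)$ always suffice.

The entries of $\mathbf K$ and $\mathbf H$ are $O(\omega^2L)$-Lipschitz in the positions. Rounding within each cell to $O(\log(N\omega/\varepsilon))$ bits therefore changes these matrices by at most $\varepsilon/2$, and it preserves (4) up to a factor of two. After rounding, only finitely many source vectors occur, so the operators above can be compressed to finite-dimensional spaces.

### 4.2 Lower bound

We test a kernel $h$ against the long-range part of $k$:

$$\langle w,h\rangle=\sum_{i\ne j}\iint\overline{w(a-b)}\,h(a,b)\,d\mu_i(a)\,d\mu_j(b).$$

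Suppose $h$ is sampled with weight $\beta$. Since $|w|\lesssim1/n$ and $\sqrt{pq}\le(p+q)/2$,

$$|\langle w,h\rangle|\lesssim\beta N/n.\tag{6}$$

Suppose instead that $h$ is factored with weight $\beta$. We may include the terms $i=j$, since $w$ vanishes within a cell. Put $\tilde u(\xi)=\int e^{\mathrm i\xi\cdot a}u(a)\,d\mu(a)$, and define $\tilde v$ likewise. Fourier inversion gives

$$\langle w,h\rangle=(2\pi)^{-3}\int\overline{\hat w(\xi)}\,\langle\tilde u(\xi),M\tilde v(\xi)\rangle\,d\xi.$$

By orthogonality, $\|\tilde u(\xi)\|^2=\sum_i\|\int e^{\mathrm i\xi\cdot a}u(a)\,d\mu_i(a)\|^2$. Applying Lemma 2.1(b) to each cell and using (3) gives $\int m_{1/4}\|\tilde u\|^2d\xi\lesssim N/\omega$. The same holds for $\tilde v$. By Cauchy–Schwarz,

$$|\langle w,h\rangle|\lesssim\beta N/\omega.\tag{7}$$

Now let $B$ be the block of any $T$-query circuit. The positions are independent, so $\mathbb E\operatorname{tr}(\mathbf W^*B)=\mathbb E_z\langle w,h_z\rangle$. Lemma 3.2, (6) and (7) yield

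$$|\mathbb E\operatorname{tr}(\mathbf W^*B)|\lesssim(2T+1)^2N/\min\{\omega,n\}.$$

Suppose the circuit is an $(\alpha,\varepsilon)$-block-encoding on typical configurations, with $\alpha\le n^2$ and $\varepsilon\le c\Lambda$. For a small enough constant $c$, Lemma 2.2 gives

$$\alpha\,|\mathbb E\operatorname{tr}(\mathbf W^*B)|\ge\Omega(Nn)-(\varepsilon+\alpha N^{-9})\,O(Nn/\Lambda)\gtrsim Nn.$$

Comparing the two estimates proves

$$\alpha(2T+1)^2\gtrsim\min\{\omega n,n^2\}.\tag{8}$$

For $\alpha>n^2$, this inequality is trivial.

**Theorem 4.1 (Queries versus normalization).** Consider the lattice of Section 2.2, with any $\omega\ge1$.

(a) Let $0<\varepsilon\le1$. Four position queries give an $(O(\min\{\omega n,n^2\}),\varepsilon)$-block-encoding on all configurations. For each $\alpha\ge L^2\Lambda$, there is an $(\alpha,\varepsilon)$-block-encoding on typical configurations with

$$T=\widetilde O\Big(1+\min\Big\{\sqrt{\frac{\omega n}\alpha}+\frac{\omega\sqrt n}\alpha,\ \frac{n^2}\alpha\Big\}\Big).$$

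(b) There is a constant $c>0$ such that every $(\alpha,\varepsilon)$-block-encoding on typical configurations with $\varepsilon\le c\Lambda$ satisfies

$$T+1\gtrsim\sqrt{\frac{\min\{\omega n,n^2\}}\alpha}+\frac{\min\{\omega\sqrt n,\ n^2/\sqrt L\}}\alpha.$$

We have proved (a) and the first term of (b). The second term is proved at the end of Section 5.1.

**Remark 4.2 (Optimality).** For any fixed $T\ge4$, the best normalization is $\Theta(\min\{\omega n,n^2\})$. At $\alpha=L^2\Lambda$, the query complexity is $\widetilde\Theta(\min\{\omega,\sqrt N\})$. Both statements hold for all $\omega\ge1$. If $\omega\le n$ or $\omega\ge n^{3/2}$, parts (a) and (b) match up to logarithms for every $\alpha\ge L^2\Lambda$.

**Remark 4.3 (Bounded oscillatory factors).** At $\omega=1$, the construction of [1] has normalization $\Theta(n^2)$, whereas $\|\mathbf K\|=\Theta(n)$ by Lemma 2.2 and (5). The construction is valid, but the optimality asserted in [1, Lemma 4.3] fails for this kernel. For fixed $\omega$, equation (5) restores optimality using position queries. For growing $\omega$, Theorem 4.1 shows that no constant-query circuit does so, although $|G|=1$ throughout. The results of [1] for the positive kernels $\|x-x'\|^{-p}$ are unaffected.

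## 5 Applications

An algorithm for a particular task need not construct a block-encoding. We therefore give separate lower bounds for the two kinds of application considered in [1].

### 5.1 Potential calculation: quantum fast multipole method

Let $\Phi(x)=\mathbf K(x)\mathbf 1$ be the potential of unit sources. Suppose an algorithm outputs a density matrix $\sigma(x)$ on $\mathbb C^N$, leaving arbitrary garbage elsewhere. Its *norm-weighted average fidelity* is

$$F=\frac{\mathbb E\,\langle\Phi,\sigma\Phi\rangle}{\mathbb E\,\|\Phi\|^2}.$$

An algorithm with fidelity at least $1/2$ on every configuration has $F\ge1/2$. The *weight* of a set of configurations is its share of $\mathbb E\|\Phi\|^2$.

The hardness comes from the fluctuating part of $\Phi$. We therefore exclude Bragg resonances, at which the mean field can dominate. Call $\omega$ *non-resonant* if

$$\mathcal I(\omega):=\int m(|\xi|)^2|\hat\mu(\xi)|^2d\xi\le c_0Nn,$$

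where $c_0$ is a small constant fixed in Appendix C.2. The next lemma is proved in Appendix B.3.

**Lemma 5.1 (Fluctuations and resonances).** There are constants $c_1,C_1>0$ with the following properties.

(a) $\mathbb E\|\Phi\|^2\ge c_1Nn$ for every $\omega\ge1$.

(b) The value $\omega=1$ is non-resonant, as is every $\omega\ge C_1\sqrt n$.

(c) For $\omega_0\ge1$, the resonant values in $[\omega_0,\infty)$ have Lebesgue measure $O(\omega_0^{-2})$.

**Lemma 5.2 (Applying a block-encoding).** A $T$-query $(\alpha,\varepsilon)$-block-encoding on typical configurations, with $\varepsilon\le c\sqrt n$ for a small constant $c$, gives $F\ge1/2$ using $O(T\alpha/\sqrt n)$ queries.

*Proof.* Call $x$ *good* if it is typical and $\|\Phi(x)\|^2\ge c_1Nn/10$. We always have $\|\Phi\|^2\lesssim Nn^4$, so Lemmas 2.2 and 5.1(a) show that good configurations have weight at least $0.8$.

On a good configuration, the block maps the uniform state to within $\varepsilon/\alpha$ of $\Phi/(\alpha\sqrt N)$. That vector has norm $\Omega(\sqrt n/\alpha)$. Fixed-point amplification then gives fidelity at least $0.9$, so $F\ge0.72$. ∎

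**Theorem 5.3 (Preparing the potential).** Let $\omega\ge1$ be non-resonant, and put

$$T_*=\min\{\omega+\sqrt n,\ \sqrt{N/L}\}.$$

Every $T$-query algorithm satisfies

$$\sqrt F\le\frac1{10}+O\Big(\frac{T+1}{T_*}\Big).\tag{9}$$

Thus $F\ge1/2$ requires $\Omega(T_*)$ queries. It is achieved with $\widetilde O(T_*)$ position queries.

*Proof.* Inequality (9) is proved in Appendix C, independently of Theorem 4.1. For the upper bound, use Theorem 4.1(a) with $\alpha=L^2\Lambda$ in Lemma 5.2. The cost is $\widetilde O(\min\{\omega,\sqrt N\}\,\Lambda/\sqrt n)=\widetilde O(T_*)$. ∎

*Completion of the proof of Theorem 4.1(b).* If $\omega\ge C_1\sqrt n$, then $\omega$ is non-resonant and $\Lambda=\Theta(\sqrt n)$. Lemma 5.2 and (9) give $T\alpha/\sqrt n\gtrsim T_*$, which implies the second term.

If $\omega<C_1\sqrt n$, then $\alpha\ge\|\mathbf K\|-\varepsilon\gtrsim\Lambda\gtrsim\omega$. Hence $\omega\sqrt n/\alpha\lesssim\sqrt{\omega n/\alpha}$, and (8) suffices. ∎

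### 5.2 Multiple scattering: a well-conditioned linear system

For the integral equation studied in [1], an optimal block-encoding gives cost $O(\kappa\operatorname{polylog}(N/\varepsilon))$, where $\kappa$ is the condition number. No such bound holds for high-frequency scattering.

**Proposition 5.4 (Solving the scattering equations).** Let $\omega\ge C_1\sqrt n$ and $\lambda=1/(L^4\sqrt n)$. On typical configurations, the system

$$(I-\lambda\mathbf K)f=\mathbf 1$$

has condition number $1+o(1)$. Preparing its normalized solution to trace distance $L^{-9}$, on all typical configurations, has query complexity $\widetilde\Theta(\min\{\omega,\sqrt N\})$.

*Proof.* By (4), $\|\lambda\mathbf K\|=O(L^{-5/2})$, which gives the condition number. For the upper bound, take $\alpha=L^2\Lambda$ in Theorem 4.1(a). Since $\lambda\alpha=o(1)$, a truncated Neumann series is a linear combination of products of blocks with total normalization at most 2. Fixed-point amplification completes the algorithm.

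For the lower bound, put $e=\mathbf 1/\sqrt N$ and $Q=I-ee^*$. Then

$$f/\sqrt N=e+\lambda\mathbf Ke+O(L^{-5}).$$

Apply (9) to the algorithm that outputs $e$ without any query. This gives $\mathbb E|\langle e,\Phi\rangle|^2\le\mathbb E\|\Phi\|^2/50$. Hence configurations with $|\langle e,\Phi\rangle|^2>\|\Phi\|^2/5$ have weight at most $0.1$. The remaining good configurations have weight at least $0.7$.

On these configurations, $\|\lambda Q\mathbf Ke\|\gtrsim L^{-4}$. Measuring the solver's output therefore gives outcome $Q$ with probability $\Omega(L^{-8})$. The conditional state is within $O(1/L)$ of $Q\Phi/\|Q\Phi\|$, whose fidelity with $\Phi/\|\Phi\|$ is at least $0.8$. With $O(L^8)$ repetitions, we obtain

$$F\ge0.7\cdot0.99\cdot(0.8-o(1))>1/2.$$

Theorem 5.3 now gives $T\gtrsim T_*/L^8$. ∎

### 5.3 Notes on the input model

The lower bounds concern circuits that learn about the configuration only through queries. They do not cover methods that first read all $N$ positions and build a data structure, although that step itself costs $N$ queries for each new configuration. The upper bounds treat position-independent unitaries as free. We have not analyzed their gate counts.

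## 6 Conclusion

Up to a factor quadratic in the number of queries, every sufficiently accurate block-encoding of a kernel on a product of finite sets reduces to one factored term and one sampled term. For the Helmholtz kernel on a vibrating lattice, the factored form is better for $\omega\ll N^{1/3}$. Above that scale, the sampled construction of [1] is optimal among constant-query circuits. Attaining the operator norm costs, up to logarithms, one query per wavelength between neighboring particles, until the cost saturates at $\sqrt N$.

Two cases remain open. For $N^{1/3}<\omega<N^{1/2}$, our bounds match at both ends of the trade-off but not at every intermediate normalization. We also do not determine the cost of preparing the potential at resonant frequencies.

## References

1. Q. T. Nguyen, B. T. Kiani, S. Lloyd. Block-encoding dense and full-rank kernels using hierarchical matrices: applications in quantum numerical linear algebra. *Quantum* 6, 876 (2022).
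2. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019; arXiv:1806.01838.
3. P. C. S. Costa et al. Optimal scaling quantum linear-systems solver via discrete adiabatic theorem. *PRX Quantum* 3, 040303 (2022).
4. A. M. Childs, R. Kothari. Limitations on the simulation of non-sparse Hamiltonians. *Quantum Inf. Comput.* 10 (2010).
5. L. L. Foldy. The multiple scattering of waves. I. *Phys. Rev.* 67, 107 (1945).
6. C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26 (1997).
7. G. H. Low, I. L. Chuang. Hamiltonian simulation by uniform spectral amplification. arXiv:1707.05391.
8. T. J. Yoder, G. H. Low, I. L. Chuang. Fixed-point quantum search with an optimal number of queries. *Phys. Rev. Lett.* 113, 210501 (2014).
9. S. Agmon, L. Hörmander. Asymptotic properties of solutions of differential equations with simple characteristics. *J. Analyse Math.* 30 (1976).
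10. G. H. Low. Hamiltonian simulation with nearly optimal dependence on spectral norm. STOC 2019.
11. K. Tang, J. Lai. Beyond sparsity: quantum block encoding for dense matrices via hierarchically low rank compression. arXiv:2602.09745.
12. X.-N. Zhuang et al. Structural resource laws for quantum block encoding. arXiv:2612.20863.
13. A. Ambainis, L. Magnin, M. Roetteler, J. Roland. Symmetry-assisted adversaries for quantum state generation. CCC 2011; arXiv:1012.2112.
14. N. Lindzey, A. Rosmanis. A tight lower bound for non-coherent index erasure. arXiv:1902.07336.
15. O. P. Bruno, L. A. Kunyansky. A fast, high-order algorithm for the solution of surface scattering problems. *J. Comput. Phys.* 169 (2001).
16. G. Pisier, D. Shlyakhtenko. Grothendieck's theorem for operator spaces. *Invent. Math.* 150 (2002).
17. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015).
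18. B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9 (1981).

## Appendix A: Prior work on dense matrices and state generation

The closest earlier lower bound is that of Childs and Kothari [4]. They rule out simulation of general dense Hamiltonians with $\operatorname{poly}(\|H\|t,\log N)$ entry queries, using matrices whose signs encode a hard input. Their result already shows that cancellation cannot always be exploited. It does not apply directly when every entry is prescribed by one kernel and $3N$ coordinates. Low [10] gives general simulation algorithms whose cost scales essentially as the square root of the sparsity, which here is $\sqrt N$.

Tang and Lai [11] extend hierarchical block-encoding to compressed matrices with bounded off-diagonal ranks, after $O(N)$ classical preprocessing. They list Helmholtz kernels among their applications. Zhuang et al. [12] give efficient circuits for analytic kernels on grids, together with counting lower bounds on circuit size. Those results concern compiled descriptions of a matrix rather than queries to unknown positions.

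Lemma C.1 below concerns a relative of index erasure, the task of preparing $\sum_j|x_j\rangle$. Tight bounds for that task were proved by Ambainis et al. [13] without garbage, and by Lindzey and Rosmanis [14] with garbage for large ranges. Their proofs use permutation symmetry, which our problem lacks. We use a hybrid argument and the Efron–Stein decomposition instead.

Replacing sources by equivalent ones is a standard device in classical scattering solvers; see, for example, [15]. The two-term form of Theorem 3.3 is reminiscent of the operator space Grothendieck theorem [16], which we do not use. The random bipartition in Appendix C.2 is a standard decoupling device.

## Appendix B: Details of the kernel estimates

### B.1 Proof of Lemma 2.1

(a) With $\rho=|\xi|$, the radial Fourier transform is

$$\hat k_R(\xi)=\frac{4\pi}\rho\int_0^\infty\chi(r/R)e^{\mathrm i\omega r}\sin(\rho r)\,dr.$$

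For $\rho\ge\omega/2$, expand the sine into exponentials and use the rapid decay of $\hat\chi$. For $\rho<\omega/2$, write $\sin(\rho r)/\rho=\frac r2\int_{-1}^1e^{\mathrm is\rho r}ds$. Every resulting frequency $\omega+s\rho$ is at least $\omega/2$. Hence

$$|\hat k_R(\xi)|\lesssim R^2(1+R\omega)^{-6}\le\frac R\omega(1+R|\rho-\omega|)^{-5}.$$

(b) Cover the sphere $|\xi|=\rho$ by the six caps $\pm\xi_s\ge\rho/\sqrt3$. A cap in the third direction is a graph over $\xi'=(\xi_1,\xi_2)$, with surface element at most $\sqrt3\,d\xi'$. Let $f'$ be the Fourier transform of $f$ in the first two variables. Cauchy–Schwarz on a unit interval gives

$$\|\hat f(\xi',\xi_3)\|^2\le\int\|f'(\xi',y_3)\|^2dy_3.$$

By Plancherel, the integral over the cap is $O(\|f\|_2^2)$, uniformly in $\rho$. Sum over the caps and integrate against $q(\rho)$. ∎

### B.2 Proof of Lemma 2.2

We use the matrix Chernoff bound with intrinsic dimension [17, Theorem 7.2.1], in the following form. Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $D$. Suppose $M\succeq\mathbb EY$ and $\|M\|\ge D$. Then

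$$\Pr(\|Y\|\ge t)\le2\frac{\operatorname{tr}M}{\|M\|}e^{-t/D}\qquad\text{for }t\ge e^2\|M\|.$$

Apply this to at most $N$ independent vectors $f_i$ with $\|f_i\|^2\le D$. Take $M$ to be $\sum_i\mathbb Ef_if_i^*$ plus $D$ times a rank-one projection, so that $\operatorname{tr}M/\|M\|\le N+1$. With probability at least $1-N^{-10}$,

$$\|\operatorname{Gram}(f_i)\|=\Big\|\sum_if_if_i^*\Big\|\lesssim\Big\|\sum_i\mathbb Ef_if_i^*\Big\|+DL.\tag{10}$$

The bound is independent of the dimension. It extends to separable Hilbert spaces by increasing finite-rank projections.

*The matrix $\mathbf W$.* The function $w$ is $k$ times a nonnegative cutoff, which equals 1 at distances between $n/4$ and $2n$. A constant fraction of all pairs lie at such distances. So $\operatorname{tr}(\mathbf W^*\mathbf K)\gtrsim N^2/n^2=Nn$.

Fourier inversion writes $\mathbf W$ as an integral of rank-one matrices of trace norm $N$. By (3), $\|\mathbf W\|_1\lesssim N\omega$. Also $\|\mathbf W\|_1\le\sqrt N\|\mathbf W\|_F\lesssim N\sqrt n$. Together these give $\|\mathbf W\|_1\lesssim Nn/\Lambda$.

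*The matrix $\mathbf H$.* This is the Gram matrix of $f_j(\xi)=\sqrt m\,e^{-\mathrm i\xi\cdot x_j}$, and $\|f_j\|^2\lesssim\omega L$. Since $\mu$ has bounded density, Plancherel gives

$$\sum_j\mathbb E|\langle f_j,f\rangle|^2\lesssim\|\sqrt m\,f\|_2^2\lesssim(n/\omega)\|f\|_2^2.$$

Now apply (10).

*The matrix $\mathbf K$.* Let $h$ be $g$ or $g_\eta$, and let $S$ be a set of labels. In $L^2(\mathbb R^3)$, the vectors $f_i=h(\cdot-x_i)$ have squared norm $O(n)$. They also satisfy

$$\sum_{i\in S}\mathbb E|\langle f,f_i\rangle|^2\lesssim\|h*\bar f\|_2^2\lesssim(n/\omega)^2\|f\|_2^2.$$

By (10) and the bounded density of $\mu$, with probability at least $1-N^{-10}$,

$$\big\|\operatorname{Gram}_{L^2(\mu)}\big(h(\cdot-x_i):i\in S\big)\big\|\lesssim n^2/\omega^2+nL.\tag{11}$$

Given $x_{S^c}$, the rows of the submatrix $\mathbf K_{S,S^c}$ are independent and have squared norm $O(n)$. The conditional mean of $\mathbf K_{S,S^c}^*\mathbf K_{S,S^c}$ is dominated by the Gram matrix in (11) for $h=g$ and the set $S^c$. A second application of (10) gives

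$$\|\mathbf K_{S,S^c}\|^2\lesssim n^2/\omega^2+nL,$$

except with probability $2N^{-10}$.

Write the labels with $3L$ bits, and let $S_t$ contain those whose $t$-th bit is zero. The entries whose labels first differ at bit $t$ form a direct sum of matrices $\left(\begin{smallmatrix}0&A\\A^{\mathsf T}&0\end{smallmatrix}\right)$, where each $A$ is a submatrix of $\mathbf K_{S_t,S_t^c}$. Hence

$$\|\mathbf K\|\le\sum_t\|\mathbf K_{S_t,S_t^c}\|\lesssim L^{3/2}\Lambda.$$

The total failure probability is at most $(6L+1)N^{-10}\le N^{-9}$. ∎

### B.3 Proof of Lemma 5.1

(a) Fix $a\in X_i$, take $b\sim\mu_j$ with $j\ne i$, and put $r=|a-b|$. Choose the coordinate $s$ that maximizes $|i_s-j_s|$. Throughout the cell, $\partial r/\partial b_s$ has constant sign and modulus at least $1/2$. Given the other two coordinates, $r$ therefore has density at most $1/\delta$ on an interval of length at most $2\delta$.

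It follows that $\Pr(|\sin(\omega r-\theta)|\le\tau)=O(\tau)$, uniformly in $\theta$ and $\omega\ge1$. Let $\theta$ be an argument of $\mathbb E_bk(a-b)$. Then

$$|k(a-b)-\mathbb E_bk(a-b)|\ge|\sin(\omega r-\theta)|/r,$$

so $\operatorname{Var}_bk(a-b)\gtrsim n^{-2}$. Given $x_i$, the terms of $\Phi_i$ are independent. Thus $\mathbb E|\Phi_i|^2\gtrsim(N-1)/n^2\gtrsim n$.

(b) Plancherel gives $\|\hat\mu\|_2^2\lesssim N$. By (2), $\mathcal I(\omega)\lesssim Nn^2/\omega^2$, which settles $\omega\ge C_1\sqrt n$.

For $\omega=1$, the region $\big||\xi|-1\big|\ge1/2$ contributes $O(N)$ to $\mathcal I$. On the remaining shell, use

$$|\hat\mu(\xi)|\le\prod_{s=1}^3\mathcal D(\xi_s),\qquad\mathcal D(t)=\Big|\sum_{l=0}^{n-1}e^{\mathrm ilt}\Big|.$$

At each point of the shell, some coordinate, say $\xi_1$, has modulus in $[1/4,3/2]$. There $\mathcal D(\xi_1)=O(1)$ and $|\partial|\xi|/\partial\xi_1|\ge1/6$. By (2), integration in $\xi_1$ contributes $O(n)$. Each other coordinate contributes at most $\int_{-\pi}^\pi\mathcal D^2=2\pi n$. Hence $\mathcal I(1)=O(N)=o(Nn)$.

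(c) The pointwise bound in (2) gives $\int_{\omega_0}^\infty m(\rho)^2d\omega\lesssim n/\omega_0^2$ for every $\rho$. Therefore $\int_{\omega_0}^\infty\mathcal I(\omega)\,d\omega\lesssim Nn/\omega_0^2$. Apply Markov's inequality. ∎

## Appendix C: Lower bound for state preparation

### C.1 Sums of independent vectors

The next lemma says that a sum of random vectors is hard to prepare when one summand reveals little about its own index.

**Lemma C.1.** Let the $x_j$ be independent. Let $\psi_j(x_j)\in\mathbb C^N$ have mean zero, covariance $\Sigma_j=\mathbb E\psi_j\psi_j^*$ and squared norm at most $D$. Put $\psi=\sum_j\psi_j$ and

$$\Gamma=\max\Big\{\sum_j\operatorname{tr}(\Sigma_j\Pi_j):\ \Pi_j\succeq0,\ \sum_j\Pi_j\preceq I\Big\}.$$

The output $\sigma(x)$ of any $T$-query algorithm satisfies

$$\mathbb E\langle\psi,\sigma\psi\rangle\lesssim(T+1)^2(\Gamma+D)+(T+1)\Big\|\sum_j\Sigma_j\Big\|.$$

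*Proof.* Purify the algorithm, and let $\Psi(x)\in\mathbb C^N\otimes\mathcal W$ be its final state. Put $s^2=\mathbb E\langle\psi,\sigma\psi\rangle$. We may assume $s>0$. Define $\zeta=(\psi^*\otimes I)\Psi/s$. Then $\mathbb E\|\zeta\|^2=1$ and

$$s=\sum_j\mathbb E\langle\psi_j\otimes\zeta,\Psi\rangle.\tag{12}$$

Let $x^j$ be $x$ with coordinate $j$ independently resampled. For a function $f$, write $f^j=f(x^j)$ and $\partial_jf=f-f^j$. Suppose $f$ is a sum of terms that each depend on at most $d$ coordinates. Its Efron–Stein components $f_S$ [18] then vanish for $|S|>d$, so

$$\sum_j\mathbb E\|\partial_jf\|^2=2\sum_S|S|\,\mathbb E\|f_S\|^2\le2d\,\mathbb E\|f\|^2.\tag{13}$$

By (1), this applies to $\Psi$ with $d=T$ and to $\zeta$ with $d=T+1$.

Substitute $\zeta=\zeta^j+\partial_j\zeta$ and $\Psi=\Psi^j+\partial_j\Psi$ into the $j$-th term of (12). We bound the four resulting sums. Note that $\psi_j=\psi_j(x_j)$ is independent of $x^j$.

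First, $\mathbb E\langle\psi_j\otimes\zeta^j,\Psi^j\rangle=0$, since $\psi_j$ has mean zero.

Second, Cauchy–Schwarz and (13) give

$$\sum_j\mathbb E|\langle\psi_j\otimes\partial_j\zeta,\partial_j\Psi\rangle|\le2(T+1)\sqrt D.$$

Third, independence gives $\sum_j\mathbb E\|(\psi_j^*\otimes I)\Psi^j\|^2=\mathbb E\langle\Psi,(\sum_j\Sigma_j\otimes I)\Psi\rangle$. Hence

$$\sum_j\mathbb E|\langle\psi_j\otimes\partial_j\zeta,\Psi^j\rangle|\le\Big(2(T+1)\Big\|\sum_j\Sigma_j\Big\|\Big)^{1/2}.$$

For the fourth sum, let $\Psi_t(x)$ be the state before query $t$, and let $A_t(x)$ be the circuit after it. The hybrid expansion is

$$\partial_j\Psi=\sum_{t=1}^TA_t(x^j)\big(O_t(x)-O_t(x^j)\big)\Psi_t(x).$$

The difference of the two queries is supported on $P_j$ and has norm at most 2. Since $\sum_j\|P_j\Psi_t\|^2\le1$, Cauchy–Schwarz gives

$$\sum_j\mathbb E|\langle\psi_j\otimes\zeta^j,\partial_j\Psi\rangle|\le2\sum_t\Big(\sum_j\mathbb E\|P_jA_t(x^j)^*(\psi_j\otimes\zeta^j)\|^2\Big)^{1/2}.$$

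In the inner sum, average over $x_j$ and rename $x^j$ as $x$. The sum becomes $\mathbb E\sum_j\operatorname{tr}(\Sigma_j\Pi_j(x))$, where

$$\Pi_j(x)=(I\otimes\zeta(x)^*)\,A_t(x)P_jA_t(x)^*\,(I\otimes\zeta(x)).$$

These operators are positive, and their sum is at most $\|\zeta(x)\|^2I$. So the inner sum is at most $\Gamma$, and the fourth sum is at most $2T\sqrt\Gamma$.

Adding the four bounds and squaring proves the lemma. ∎

### C.2 Proof of inequality (9)

For a random vector $Y$, define the seminorm $\|Y\|_\sigma=(\mathbb E\langle Y,\sigma Y\rangle)^{1/2}$. It is at most $(\mathbb E\|Y\|^2)^{1/2}$.

**Removing the near field and the mean field.** Write $\Phi=\Phi^{\rm near}+\Phi^{\rm mean}+Y$, where

$$\Phi_i^{\rm near}=\sum_j(g-g_\eta)(x_i-x_j),\qquad\Phi_i^{\rm mean}=(g_\eta*\mu)(x_i),$$

$$Y_i=\sum_{j\ne i}\big[g_\eta(x_i-x_j)-(g_\eta*\mu_j)(x_i)\big].$$

Here we used that these kernels vanish within a cell. By Plancherel, $\mathbb E\|\Phi^{\rm mean}\|^2\lesssim\mathcal I(\omega)$. The kernel $g-g_\eta$ is supported in $|y|\le\eta n$. Separating the mean and variance of $\Phi_i^{\rm near}$ given $x_i$ yields

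$$\mathbb E\|\Phi^{\rm near}\|^2\lesssim\mathcal I(\omega)+\sum_{0<|i-j|\le2\eta n}|i-j|^{-2}\lesssim\mathcal I(\omega)+\eta Nn.$$

The constants do not depend on $\eta$. By Lemma 5.1(a), we can fix $\eta$ and $c_0$ so small that, for non-resonant $\omega$,

$$\|\Phi^{\rm near}\|_\sigma+\|\Phi^{\rm mean}\|_\sigma\le\tfrac1{10}(\mathbb E\|\Phi\|^2)^{1/2}.\tag{14}$$

From now on $\eta$ is a constant.

**Decoupling.** For a set $S$ of labels, let $Y^S$ retain the terms of $Y$ with $i\in S$ and $j\notin S$. For uniformly random $S$, we have $Y=4\,\mathbb E_SY^S$. Hence $\|Y\|_\sigma\le4\max_S\|Y^S\|_\sigma$.

Fix $S$ and condition on $x_S$. The algorithm remains a $T$-query algorithm in the other coordinates. Define the vector

$$y(b)=\big(\mathbf 1_{i\in S}\,g_\eta(x_i-b)\big)_i.$$

Then $Y^S=\sum_{j\notin S}\psi_j$, where $\psi_j=y(x_j)-\int y\,d\mu_j$. Lemma C.1 applies with $D=O(n)$ and

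$$\Sigma_j\preceq\Sigma_j':=\int y(b)y(b)^*d\mu_j(b).$$

It remains to bound $\|\sum_j\Sigma_j\|$ and $\Gamma$, on average over $x_S$. Both are always $O(Nn)$, so events of probability $N^{-9}$ are negligible.

**The sum of the covariances.** The matrix $\sum_j\Sigma_j'$ is dominated by the transpose of the Gram matrix in (11), with $h=g_\eta$. Thus

$$\mathbb E\Big\|\sum_j\Sigma_j\Big\|\lesssim n^2/\omega^2+nL.\tag{15}$$

**First bound on $\Gamma$.** Put $e_b(\xi)=\sqrt{m_\eta}\,e^{-\mathrm i\xi\cdot b}$. By Fourier inversion, $y(b)=\mathcal Ae_b$, where

$$(\mathcal Af)_i=\mathbf 1_{i\in S}\,(2\pi)^{-3}\int\hat g_\eta\,m_\eta^{-1/2}e^{\mathrm i\xi\cdot x_i}f\,d\xi.$$

By (3), $\operatorname{tr}(\mathcal A\mathcal A^*)\lesssim N\omega$. By Lemma 2.1(b) and (3),

$$\Big\|\int e_be_b^*\,d\mu_j(b)\Big\|=\sup_{\|f\|_{L^2(\mu_j)}=1}\int m_\eta\,|\widehat{f\mu_j}|^2d\xi\lesssim1/\omega.$$

So every $\Sigma_j$ is dominated by the same matrix $C\omega^{-1}\mathcal A\mathcal A^*$. Its trace bounds $\Gamma$, which gives $\Gamma\lesssim N$.

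**Second bound on $\Gamma$.** The matrix $\Sigma_j'$ has the same norm as the Gram matrix of the independent functions $f_i=g_\eta(x_i-\cdot)$, $i\in S$, in $L^2(\mu_j)$. These have squared norm $O(n^{-2})$. By Plancherel, Lemma 2.1(b) and (2),

$$\sum_{i\in S}\mathbb E|\langle f,f_i\rangle|^2\lesssim\int m^2\,|\widehat{\bar f\mu_j}|^2d\xi\lesssim\frac n{\omega^2}\|f\|_{L^2(\mu_j)}^2.$$

Apply (10) and a union bound over $j$. With probability at least $1-N^{-9}$, all $\|\Sigma_j'\|$ are $O(n/\omega^2+L/n^2)$. Since $\sum_j\operatorname{tr}\Pi_j\le N$, we have $\Gamma\le N\max_j\|\Sigma_j'\|$. The two bounds together give

$$\mathbb E\,\Gamma\lesssim N\min\{1,\ n/\omega^2+L/n^2\}.\tag{16}$$

**Combining the bounds.** Insert (15) and (16) into Lemma C.1 and divide by $Nn$:

$$\frac{\|Y\|_\sigma^2}{Nn}\lesssim(T+1)^2\Big(\min\Big\{\frac1n,\ \frac1{\omega^2}+\frac LN\Big\}+\frac1N\Big)+(T+1)\Big(\frac1{n^2\omega^2}+\frac LN\Big)\lesssim\frac{(T+1)^2}{T_*^2}.$$

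Together with (14) and Lemma 5.1(a), this proves (9). ∎
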